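# VC-Dimension and Approximation Rates for (P)ReLU Mixtures of Experts with a Frozen Router, and the Halving-Line Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Experts (MoE) is often analyzed, and sometimes trained, with its router fixed in advance. We determine up to constants the capacity of such a model when a linear router activates $k$ of $L$ experts.

On the real line, if the experts have $N\ge L$ breakpoints in total, the largest VC dimension is of order $N\log(2+L\lambda(k)/N)$. Here $k\lambda(k)$ is the maximum number of halving lines of $2k$ points in the plane. For $L=N=2k$, a trainable router gives order $k\log k$. Hence freezing the router lowers the VC dimension by a factor tending to infinity if and only if the Erdős–Lovász–Simmons–Straus conjecture is true.

In dimension $n\ge2$, experts with $P$ parameters give VC dimension of order $D=LP(P+\log k)$, and uniform error of order $D^{-\alpha/n}$ on $\alpha$-Hölder functions. With experts of constant size, top-$k$ routing therefore divides the number of experts needed by a factor of order $\log k$, and no frozen router does better.

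## 1 Introduction

An MoE stores many networks and evaluates only a few on each input. Kratsios, Sáez de Ocáriz Borde, Furuya and Law [1] studied the MoMLP, which sends each input to the (P)ReLU MLP attached to its nearest prototype. They proved a trade-off between the number and the size of the experts needed for uniform approximation, and an upper bound on the VC dimension.

Two features of [1] motivate this paper. First, its router is *frozen*. The prototypes in its approximation theorem are the same for all targets of a given regularity, and its training algorithm fixes them before fitting the final experts. Second, its experiments use irregular functions of one variable in place of Lipschitz functions of many variables, because the two problems obey the same VC lower bound. The authors call this the curse of irregularity.

We ask how far these results can be improved if the frozen router is the standard linear top-$k$ gate. In dimension at least two, the gain is a factor $\log k$ for small experts. On the line, the capacity is governed by a classical problem of discrete geometry, so the two settings need not be interchangeable.

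**Summary of Contributions.** Table 1 lists our results. Every entry is both an upper and a lower bound, and $\lambda(k)$ is the largest average number of halving lines through a point of a $2k$-point planar set.

*Table 1: Capacity with $k$ active experts out of $L\ge 2k$.*

| Setting | Quantity | Order |
|---|---|---|
| $n=1$, frozen, $N\ge L$ breakpoints | VC dimension | $N\log(2+L\lambda(k)/N)$ |
| $n=1$, trainable, $L=N=2k$ | VC dimension | $k\log(2k)$ |
| $n\ge2$, frozen, $P$ parameters per expert | VC dimension | $LP(P+\log k)$ |
| $n\ge2$, frozen, $P$ parameters per expert | $\alpha$-Hölder error | $(LP(P+\log k))^{-\alpha/n}$ |

## 2 Related Work

**Approximation by MoEs.** The construction of [1] places the networks of [2,3] on the cells of a net, which gives error $O((LP^2)^{-\alpha/n})$. For top-$k$ routing with constant experts, He et al. [4, Proposition 2.3] obtain the Lipschitz error $O((L/k)^{-1/n})$, which worsens with $k$. Upper bounds for structured targets and for transformers appear in [5,6]. Boix-Adserà and Rigollet [7] separate different values of $k$ in high dimension, and Su et al. [8] count linear regions. We work in fixed dimension and give bounds that match uniformly in $k$.

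**Logarithms in VC Dimension.** Our upper bounds use the polynomial counting method of [9,10]. Unions of $k$ simple sets can have VC dimension of order $k\log k$ [11,12], and related bounds for prototype classifiers are in [13,14]. The random-line argument in Appendix A.3 is in the spirit of [11]. In those works the geometric sets move with the labels, whereas a frozen router's regions do not.

**Halving Lines.** Erdős, Lovász, Simmons and Straus [15] conjectured that $\lambda(k)=k^{o(1)}$. Tóth [16] proved $\lambda(k)\ge e^{c\sqrt{\log k}}$ for large $k$. Dey [17] proved $\lambda(k)=O(k^{1/3})$, and the preprint [18] lowers that exponent by an unspecified amount.

We borrow four ideas from this literature and prove the versions we need:

- the three-copy recursion of [15,19];
- the replacement of lines by bundles, as in [16];
- the count of shallow vertices [20];
- the reduction of levels to halving levels [21].

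**Binary Nets.** A planar binary net with $2^q$ points has $q2^{q-1}$ free binary choices. This is due to Xiao; see Bilyk and Feldheim [22]. Lemma 5.2 is a form of this fact in which each choice is read from one quadrant count. Our contribution is to make a router perform that count.

**Paper Overview.** Section 3 fixes the model and Section 4 states the results. Section 5 presents four lemmas and explains how they combine. Appendix A contains the proofs.

## 3 Preliminaries

### 3.1 Notation

Logarithms have base $2$, and $[m]=\{0,\dots,m-1\}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $n$ unless stated otherwise. A *modulus* is a nonzero, concave, nondecreasing function $\omega$ with $\omega(0)=0$. For a class $\mathcal F$ of functions on $[0,1]^n$, put
$$
E(\mathcal F,\omega)=\sup_f\ \inf_{F\in\mathcal F}\ \sup_{x\in[0,1]^n}|f(x)-F(x)|,
$$
where $f$ ranges over the functions with $|f(x)-f(y)|\le\omega(\|x-y\|)$.

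### 3.2 Background

**Multi-Layer Perceptrons.** MLPs are fully connected and have (P)ReLU activations. Their parameters are all weights, biases and slopes. We use one approximation theorem.

**(F1)** [2; 3, Theorem 1.1] For each integer $J\ge1$, every $1$-Lipschitz function on $[0,1]^n$ is uniformly within $CJ^{-2/n}$ of a ReLU MLP of width at most $C$ and depth at most $CJ$.

**VC Dimension.** As in [1], $\operatorname{VC}(\mathcal F)$ refers to the classifiers $1[F>0]$. We use the following standard facts.

**(F2)** [23] Any $s$ real polynomials of degree at most $d$ in $v$ variables take at most $(22d(1+s/v))^v$ sign vectors in $\{-,0,+\}^s$.

**(F3)** (Sauer–Shelah) A family of at least $2^{M/12}$ subsets of an $M$-point set shatters at least $cM$ points.

**(F4)** If $M\le A+CB\log(2+M/B)$ with $A,B>0$, then $M\le C'(A+B)$.

**(F5)** If $\operatorname{VC}(\mathcal F)\le V$ with $V\ge 1$, then $E(\mathcal F,\omega)\ge\frac14\omega(V^{-1/n})$.

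For (F5), take $r=\lceil V^{1/n}\rceil$. Some labeling of $\{0,1/r,\dots,1\}^n$ is not realized by $\mathcal F$. Assign the values $\pm\omega(1/r)/2$ according to that labeling, and extend them to the cube with modulus $\omega$ by McShane's theorem.

**Arrangements.** A finite set of nonvertical lines is a *simple arrangement* if no two are parallel, no three are concurrent, and its vertices have distinct abscissas. A *$k$-vertex* is a vertex with exactly $k-1$ lines strictly above it. The set of the $k$ highest lines changes exactly at the $k$-vertices.

Let $h(2k)$ be the largest number of $k$-vertices in a simple arrangement of $2k$ lines. By duality, this is the largest number of halving lines of $2k$ points in general position. Set
$$\lambda(k)=h(2k)/k\in[1,2k].$$

### 3.3 Definition: Top-$k$ Mixtures with a Frozen Router

**Definition 3.1.** A *top-$k$ router* $\mathsf R$ is a list of $L$ affine scores on $\mathbb R^n$. Its active set $T(x)$ consists of the $k$ indices with the largest scores at $x$, with ties won by the smaller index. Experts $f_1,\dots,f_L$ define the mixture
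$$F(x)=\sum_{i\in T(x)}f_i(x).$$

This is equal-weight gating, as in [7]. The scores $2\langle p_i,x\rangle-\|p_i\|^2$ with $k=1$ give the MoMLP of [1].

For a fixed router we consider two classes.

- $\mathcal M(\mathsf R,P)$: every expert is an MLP with at most $P$ parameters.
- $\mathcal S(\mathsf R,N)$, for $n=1$: the experts are continuous piecewise affine functions with at most $N$ breakpoints in total.

The second class contains all mixtures of one-hidden-layer experts with $N$ hidden neurons in total. On the line, each activation pattern of an MLP holds on an interval, so
$$\mathcal M(\mathsf R,P)\subseteq\mathcal S(\mathsf R,L2^P).\tag{1}$$

## 4 Main Results

We begin on the line. Maxima, infima and unions over $\mathsf R$ range over top-$k$ routers with $L$ scores.

**Theorem 4.1 (Frozen Routers on the Line).** *For $N\ge L\ge2k$,*
$$\max_{\mathsf R}\operatorname{VC}(\mathcal S(\mathsf R,N))\asymp N\log\Big(2+\frac{L\lambda(k)}N\Big).$$
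*The lower bound is attained by one-hidden-layer ReLU experts with at most $N$ hidden neurons in total.*

The halving-line function disappears when the router is trained too.

**Theorem 4.2 (Trainable Routers on the Line).** *For $L=N=2k$,*
$$\operatorname{VC}\Big(\bigcup_{\mathsf R}\mathcal S(\mathsf R,N)\Big)\asymp k\log(2k).$$
*The lower bound is attained by constant experts.*

Dividing the two estimates gives an equivalence.

**Corollary 4.3.** *For $L=N=2k$, the ratio of the frozen to the trainable VC dimension is of order $\log(2\lambda(k))/\log(2k)$. It tends to zero if and only if the Erdős–Lovász–Simmons–Straus conjecture holds.*

In higher dimension, a frozen router attains the full logarithm, even for uniform approximation.

**Theorem 4.4 (Frozen Routers in Dimension $n\ge2$).** *For each $n\ge2$ there is $P_0$ such that the following holds. Let $P\ge P_0$, $L\ge2k$ and $D=LP(P+\log k)$. Then, for every modulus $\omega$,*
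$$\max_{\mathsf R}\operatorname{VC}(\mathcal M(\mathsf R,P))\asymp D,\qquad \inf_{\mathsf R}E(\mathcal M(\mathsf R,P),\omega)\asymp\omega(D^{-1/n}).$$
*One router, depending only on $n,L,k,P$, attains both orders for all $\omega$.*

### 4.1 Discussion

**The Top-1 Trade-Off.** For $k=1$, Theorem 4.4 shows that the construction of [1] has the optimal order among frozen routers. Experts of size $\varepsilon^{-r}$, with $0\le r\le n/(2\alpha)$, require $L\asymp\varepsilon^{2r-n/\alpha}$. The count $\varepsilon^{2r/n-1/\alpha}$ printed in [1, Table 1] is the inverse covering radius, and must be raised to the power $n$.

**Going Past Top-1.** Take experts of constant size, the case $r=0$ of [1], and activate $k\asymp L^\gamma$ of them for a fixed $0<\gamma<1$. The required number of experts falls from order $\varepsilon^{-n/\alpha}$ to order $\varepsilon^{-n/\alpha}/\log(1/\varepsilon)$. Our VC upper bound applies to every fixed gate with at most $k$ nonzero weights at each input, so nonlinear frozen gates cannot improve on this.

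**Superlinear Capacity on the Line.** By Theorem 4.1 and Tóth's bound, a frozen mixture with $O(k)$ trainable parameters and one hidden layer can shatter $ck\sqrt{\log k}$ points of the line. A dense one-hidden-layer ReLU network of that size shatters only $O(k)$.

### 4.2 Application: Irregularity versus Dimensionality

Fix $n\ge2$ and $P\ge P_0$. Let $E_{\rm dim}$ be the best frozen-router error for $1$-Lipschitz functions on $[0,1]^n$. Let $E_{\rm irr}$ be the corresponding error for the modulus $t^{1/n}$ on $[0,1]$.

**Corollary 4.5.** *For $L\ge2k$, with constants depending on $n$ and $P$,*
$$E_{\rm dim}\asymp(L\log 2k)^{-1/n},\qquad E_{\rm irr}\ge c\,\big(L\log(2\lambda(k))\big)^{-1/n}.$$
*If the Erdős–Lovász–Simmons–Straus conjecture holds, then $E_{\rm irr}/E_{\rm dim}\to\infty$ as $k\to\infty$.*

The first estimate is Theorem 4.4. The second follows from (1), Theorem 4.1 and (F5).

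## 5 Overview of Derivation

### 5.1 Technical Definitions

Our constructions give some experts the zero function. These *address experts* serve only to occupy places in the active set.

In an arrangement whose lines are labeled *data* or *address*, a $K$-vertex is *mixed* if it lies on one line of each kind.

An *address function of cost $B$* on a cube $Q$ is a map $\theta:Q\to\{0,\dots,B\}$ of the form $\theta(x)=\sum_i\theta_i(x_i)$. The $\theta_i$ are integer-valued, right-continuous step functions whose total variations sum to at most $B$.

### 5.2 How a Router Reads Stored Bits

The first lemma limits how often experts switch on and off. It also shows that $h$ loses only a polynomial factor when its argument is divided by a factor.

**Lemma 5.1 (Changes of the Active Set).** *For $1\le K\le k<L$, a simple arrangement of $L$ lines has at most $65\,kL\,h(2K)/K^2$ $k$-vertices.*

The second lemma stores $\frac12m\log m$ bits in $m$ thresholds.

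**Lemma 5.2 (Storage).** *Let $m=2^q$. There are a set $X\subseteq\{1,\dots,m-1\}^2$ of size $qm/2$ and a function $\kappa:X\to\mathbb Z$ with the following property. For every $\sigma:X\to\{0,1\}$, some permutation $\pi^\sigma$ of $[m]$ satisfies*
$$\#\{j<t:\pi^\sigma(j)<s\}=\kappa(s,t)+\sigma(s,t)\qquad\text{for all }(s,t)\in X.$$

Expert $j$ can test $\pi^\sigma(j)<s$ with a ramp. The router must impose $j<t$, so it must activate prescribed initial segments of a list of experts, many times over. On the line, each mixed vertex supplies one pass through the list.

**Lemma 5.3 (Bundles).** *Take a labeled simple arrangement with more than $K$ lines, and let $m\ge2$. For each mixed $K$-vertex $v$ and $1\le t<m$ there is a point $x_{v,t}$, as close as desired to the abscissa of $v$, such that the following holds.*

*Choose any affine functions $g_{\ell,j}$, for data lines $\ell$ and $j\in[m]$. Then there is a top-$Km$ router, with a bundle of $m$ experts for each line, whose active set at $x_{v,t}$ consists of:*

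- *some whole bundles and part of one address bundle;*
- *the $t$ experts of the data line $\ell$ through $v$ with the largest $g_{\ell,j}(x_{v,t})$, with ties won by the smaller $j$.*

For $n\ge2$, address experts can be shared along the other coordinate directions, which makes passes cheap.

**Lemma 5.4 (Addressing).** *Tile $[0,1]^n$ by a grid of equal closed cubes and put $B=\lfloor k/(3^n+1)\rfloor$. Give each cube $Q$ an address function $\theta_Q$ of cost $B$, and let $d>0$.*

*There is a top-$k$ router with at most $2k$ experts per cube, including $B$ base experts and $B$ ordered gated experts, with the following property. Every $x$ lies in a cube $Q$ such that the active base and gated experts are all base experts of $Q$ and an initial segment of its gated experts. If $\operatorname{dist}(x,\partial Q)\ge d$, this segment has length $\theta_Q(x)$.*

Lemmas 5.1–5.3 give Theorem 4.1. For Theorem 4.2, the bits are stored in the functions $g_{\ell,j}$ instead, and logarithmically many passes suffice. Lemmas 5.2 and 5.4 give the $\log k$ term of Theorem 4.4.

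## 6 Conclusion

With a frozen linear top-$k$ router in dimension $n\ge2$, each expert parameter contributes order $P+\log k$ to the VC dimension, and all of this capacity is usable for uniform approximation. On the line, with $N\asymp L$, each breakpoint contributes order $\log(2\lambda(k))$. Finding that order explicitly is the same problem as finding the order of the logarithm of the average number of halving lines per point.

## Limitations and Future Work

The lower bound in Theorem 4.1 may distribute the neurons unevenly among the experts. For experts of one fixed size on the line, we prove only the VC upper bound. In particular, we do not claim that the bound on $E_{\rm irr}$ is attained. The upper bound on the line uses equal gate weights. The error lower bound in Theorem 4.4 concerns routers chosen before the target, and its constants depend on $n$.

## Appendix A: Proofs

### A.1 Proofs of the Lemmas

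**Proof of Lemma 5.1.** Once a steeper line crosses a line $\ell$, it stays above $\ell$. So only the first $j$ such crossings on $\ell$ can have fewer than $j$ lines above them. Hence at most $jL$ vertices have fewer than $j$ lines above them. This proves the lemma for $K\le3$, so assume $K\ge4$.

Scan the $k$-vertices from left to right, cutting them greedily into groups that involve at most $K$ lines. Every group but the last involves at least $K-1$ lines.

Within a group, an uninvolved line never enters or leaves the top $k$. All vertices of the group therefore have the same number of involved lines above them. Add lines far above and far below the involved ones, so that these vertices become $K$-vertices of a simple arrangement of $2K$ lines. Thus each group has at most $h(2K)$ vertices.

Consider a group other than the last, and put $d=\lfloor K/4\rfloor$. Just before the group starts, at least $K-1-2d\ge K/4$ of its lines have rank outside $(k-d,k+d]$. Each of them passes between ranks $k$ and $k+1$ during the group. In doing so it meets at least $d+1\ge K/4$ vertices with fewer than $2k$ lines above them.

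The abscissa range of the group thus contains at least $K^2/32$ such vertices, out of at most $2kL$ in total. There are consequently at most $1+64kL/K^2\le65kL/K^2$ groups. ∎

**Proof of Lemma 5.2.** Let $X$ consist of the distinct points
$$(s,t)=\big((2a+1)2^{q-i-1},\,(2b+1)2^i\big),\qquad i\in[q],\ a\in[2^i],\ b\in[2^{q-i-1}].$$
We construct maps $\pi_i:[m]\to[2^i]$ that are bijective on every dyadic interval of length $2^i$, starting with $\pi_0=0$.

Given $i,a,b$, each half of the interval $[b2^{i+1},(b+1)2^{i+1})$ contains exactly one index with $\pi_i=a$. Call them $j^-<j^+$ and set
$$\pi_{i+1}(j^-)=2a+1-\sigma(s,t),\qquad \pi_{i+1}(j^+)=2a+\sigma(s,t).$$
This preserves the required bijectivity. Put $\pi^\sigma=\pi_q$.

The value $\pi_{i+1}(j)$ consists of the leading $i+1$ binary digits of $\pi^\sigma(j)$. Hence $\pi^\sigma(j)<s$ exactly when $\pi_{i+1}(j)\le2a$. Each of the $b$ complete intervals before $t$ contains $2a+1$ such indices, and the remaining half-interval contains $a+\sigma(s,t)$. Take $\kappa(s,t)=b(2a+1)+a$. ∎

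**Proof of Lemma 5.3.** Replace each address line $\ell'$ by the scores $\ell'+\delta j$, and each data line $\ell$ by the scores $\ell+\delta' g_{\ell,j}$, for $j\in[m]$. If $\ell$ and $\ell'$ meet at the mixed vertex $v$, define $x_{v,t}$ by
$$\ell(x_{v,t})-\ell'(x_{v,t})=\delta(t-\tfrac12).$$
Choose $\delta>0$ small, independently of the $g_{\ell,j}$, and then choose $\delta'>0$ small. At $x_{v,t}$, the scores above the bundle of $\ell$ are exactly $K-1$ whole bundles and $m-t$ copies of $\ell'$. All other scores outside that bundle lie below it. This leaves $t$ active places for the bundle of $\ell$. ∎

**Proof of Lemma 5.4.** We may assume that $d$ is smaller than the side of the cubes. Represent each unit downward jump of a component of $\theta_Q$ by a half-space $\{x_i\ge c\}$, and each unit upward jump by $\{x_i<c\}$. Then, on $Q$,
$$\theta_Q(x)=a_Q-\#\{\text{half-spaces of }Q\text{ containing }x\},$$
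with at most $B$ half-spaces and $0\le a_Q\le2B$.

Let $s_Q(x)=2\langle p_Q,x\rangle-\|p_Q\|^2$, where $p_Q$ is the center of $Q$. The *table* of $Q$ lists its $B$ base experts, then $k-a_Q-B$ padding experts, then its $B$ gated experts. All have score $s_Q$.

For each half-space $\{g\ge0\}$ or $\{g>0\}$ of $Q$, add an address expert with score $s_Q+\eta g$. Index it before the table in the closed case and after the table in the open case. It then outranks the table exactly on its half-space. Give the experts of each cube consecutive indices. There are at most $k+2B\le2k$ of them.

Given $x$, let $Q$ be the first cube maximizing $s_Q(x)$. Then $x\in Q$, and the table of $Q$ outranks every other table. By compactness, for small $\eta>0$ no address expert of a cube at distance at least $d$ from $x$ outranks this table.

The number $y$ of experts that do outrank it therefore satisfies
$$a_Q-\theta_Q(x)\le y\le3^nB,$$
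with equality on the left if $\operatorname{dist}(x,\partial Q)\ge d$. Thus $B\le k-y\le k-a_Q+B$, and the last quantity is the length of the table. The first $k-y$ table entries are active. They include all base experts and the first $\max\{0,a_Q-y\}$ gated experts. ∎

### A.2 Proof of Theorem 4.1

Write $\lambda=\lambda(k)$.

**Step 1 – Upper Bound.** Fix a router and points $x_1<\dots<x_M$. Perturb the scores into a simple arrangement without changing the rankings at these points.

The points where a given expert is active split into maximal *runs* of consecutive points. Each $k$-vertex starts at most one run. By Lemma 5.1 with $K=k$, the total number of runs is $r\le k+65L\lambda\le66L\lambda$.

For each breakpoint of each expert, record which convex hull of a run of that expert, or which gap around those hulls, contains it. There are at most $\binom{2r+L+N}{N}$ records. Fix one, and call a run *broken* if its hull contains a breakpoint of its expert.

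On an unbroken run, the record specifies which affine piece of the expert is used. The contribution of all unbroken runs to $(F(x_a))_a$ therefore lies in a fixed linear space of dimension at most $2(N+L)$.

At most $N$ runs are broken. Cut the list of points at both ends of each broken run and at each breakpoint. This makes at most $3N$ cuts, which can be placed in at most $\binom{M+3N}{3N}$ ways. Between cuts, the total contribution of the broken runs is affine in $x_a$.

Given the record and the cuts, the output vector lies in a fixed linear space of dimension at most $2(N+L)+2(3N+1)\le12N$. By (F2),
$$\log\#\{\text{labelings}\}\le CN\log(2+L\lambda/N)+CN\log(2+M/N).\tag{2}$$
For a shattered set the left side equals $M$, and (F4) gives the upper bound.

**Step 2 – Finding Enough Passes.** One always-active expert with $N$ hidden neurons shatters $N$ points. We may therefore assume that $\rho=L\lambda/N$ exceeds a large absolute constant. Set
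$$q=\lfloor\tfrac14\log\rho\rfloor,\qquad m=2^q,\qquad K=\lfloor k/m\rfloor.$$
Then $m$ is large, $m^4\le\rho\le\lambda\le2k$, and $K\ge k/(2m)$. Lemma 5.1, applied to $2k$ lines, gives $h(2K)\ge k\lambda/(520m^2)$.

Take $2K$ lines attaining $h(2K)$. A random labeling shows that some labeling makes at least half of the $K$-vertices mixed. On each data line, divide the mixed vertices into consecutive *batches* of $m$, discarding fewer than $m$. The number of batches is at least
$$\frac1m\Big(\frac{k\lambda}{1040m^2}-2k\Big)\ge\frac{ck\lambda}{m^3}.$$

Apply Lemma 5.3 with $g_{\ell,j}=-j$. Choose the points so that the clusters $\{x_{v,t}\}_t$ of different vertices have disjoint convex hulls. Add $k-Km$ very high scores and equally many very low scores, all with zero experts. This is a top-$k$ router with $2k$ scores.

Use $\lfloor L/2k\rfloor$ copies of it. Rescale copy $i$ so that its clusters lie in $(i-\frac14,i+\frac14)$. Multiply its scores by a small positive number and add $2ix-i^2$. On its own clusters, copy $i$ then outranks every other copy. Give any leftover experts very low scores.

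In total there are at least $cL\lambda/m^3\ge cmN$ batches. Since $m$ is large, we can retain exactly $\lfloor N/4m\rfloor\ge N/(8m)$ of them. The router is now fixed.

**Step 3 – Shattering.** For each mixed vertex $v$, fix a function $\operatorname{ramp}_v$ that rises from $0$ to $1$ just after the cluster of $v$ and before the next cluster. It uses two ReLUs.

Take a retained batch $v_0,\dots,v_{m-1}$, listed from left to right on the data line $\ell$. Its test points are $x_{v_s,t}$ for $(s,t)\in X$. Given their labels $\sigma$, add
$$\operatorname{ramp}_{v_{\pi^\sigma(j)}}-\operatorname{ramp}_{v_{\pi^0(j)}}\tag{3}$$
to expert $j$ of $\ell$, for every $j\in[m]$. Here $\pi^0$ is the permutation for the zero labeling, and all experts start at zero.

The functions (3) sum to zero over $j$, so whole bundles contribute nothing. They also vanish at the test points of the other batches of $\ell$. Lemmas 5.2 and 5.3 now give
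$$F(x_{v_s,t})=\sum_{j<t}\big(1[\pi^\sigma(j)<s]-1[\pi^0(j)<s]\big)=\sigma(s,t).$$
Each batch uses $4m$ neurons and supplies $qm/2$ test points. So at most $N$ neurons shatter at least $Nq/16$ points. ∎

### A.3 Proof of Theorem 4.2

By (F2), routers induce at most $(CMk^2)^{4k}$ patterns of active sets on $M$ points. Estimate (2) applies to each pattern, and (F4) gives the upper bound. For the lower bound we may assume that $k$ is large.

**Step 1 – An Arrangement with Separated Vertices.** Put $K_r=(3^r+1)/2$. We construct a simple arrangement $\mathcal A_r$ of $3^r$ lines together with *marked pairs* $(\ell,v)$, where $v$ is a $K_r$-vertex on $\ell$ with abscissa in $(-4,4)$. It has three properties:

1. There are at least $r3^r/6$ marked pairs.
2. Each line belongs to at most $r$ of them.
3. Abscissas marked on the same line differ by more than $16^{-r}$.

Let $\mathcal A_0$ be a single line. Put $\ell_1=x+2$, $\ell_2=2-x$, $\ell_3=0$ and $(c_1,c_2,c_3)=(-1,1,3)$. On $I_a=[c_a-\frac14,c_a+\frac14]$, the line $\ell_a$ lies strictly between the other two. Form $\mathcal A_r$ from the three families
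$$\{\ell_a(x)+\epsilon\, g(16(x-c_a)):g\in\mathcal A_{r-1}\},\qquad a=1,2,3,$$
with $\epsilon>0$ small. Then perturb much more slightly to make the arrangement simple.

Since $K_r=3^{r-1}+K_{r-1}$, family $a$ inherits the marked pairs of $\mathcal A_{r-1}$ inside $I_a$. No line of family $3$ is in the top $K_r$ at $x=7/4$, while $K_{r-1}\ge3^r/6$ of its lines are at $x=9/4$. Each of these lines has a $K_r$-vertex in between. Mark one on each. These new abscissas are at distance at least $1/2$ from $I_3$, so properties 1–3 follow by induction.

**Step 2 – Choosing Data Lines.** Let $r$ be the largest integer with $3\cdot192^r\le k$, and set
$$q=\lfloor r/48\rfloor\ge5,\qquad H=64^r,\qquad w=H/2,\qquad m=3H.$$
Label the lines of $\mathcal A_r$ at random. With probability $1/4$, a marked pair $(\ell,v)$ has $\ell$ a data line and $v$ mixed. So some labeling has at least $r3^r/24$ such pairs. By property 2, at least $3^r/48$ data lines then carry at least $q$ mixed marked vertices each.

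Fix one such line and $q$ of these vertices $v_1,\dots,v_q$, with abscissas $\xi_1,\dots,\xi_q$.

**Step 3 – Many Unions of Traces.** Let $\Gamma$ consist of the functions
$$\gamma(x)=u+2\cdot16^r u'(x+4),\qquad u\in[H],\ u'\in[2^q].$$
Their values at the $\xi_j$ lie in $[0,2H)$. The *trace* of $\gamma$ is $\{(j,\lfloor\gamma(\xi_j)\rfloor):1\le j\le q\}$. By property 3, the traces of distinct members of $\Gamma$ share at most one point.

Draw $\gamma_1,\dots,\gamma_w$ independently and uniformly from $\Gamma$, and let $U$ be the union of their traces. One draw covers a given point with probability at most $1/H$. If the trace of a fixed $\gamma$ lies in $U$, then either $\gamma$ was drawn or $q$ different draws cover its $q$ points. This has probability at most
$$\frac{w}{H2^q}+\Big(\frac wH\Big)^q\le2^{1-q}.$$

By Markov's inequality, with probability at least $1/2$ the set $U$ contains at most a fraction $2^{2-q}$ of all traces. Each such value of $U$ has probability at most $2^{(2-q)w}$. Hence $U$ takes at least $2^{(q-2)w-1}\ge2^{qm/12}$ values.

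**Step 4 – Reading the Union.** In Lemma 5.3, with $K=K_r$, give the bundle of our line the following $m$ functions:

- the $2H$ constant *markers* $y-\eta$, for $y\in[2H]$, with zero experts;
- two consecutively indexed copies of each $\gamma_i$, with constant experts $+1$ and $-1$ in that order.

Choose $\eta>0$ small, and then take the points $x_{v_j,t}$ close to $\xi_j$. For every $\gamma\in\Gamma$, marker $y$ then lies below $\gamma$ at $x_{v_j,t}$ if $y\le\lfloor\gamma(\xi_j)\rfloor$, and above it otherwise. Do this for every line selected in Step 2, and give all other lines zero experts.

Every whole bundle sums to zero. So $F(x_{v_j,t})=1$ if the $t$-th ranked member of our bundle has expert $+1$, and $F(x_{v_j,t})=0$ otherwise. These labels determine how many $\gamma_i$ lie between consecutive markers at each $\xi_j$, and therefore determine $U$.

By Step 3 and (F3), at least $cqm$ of these $q(m-1)$ points are shattered. The selected lines can be treated independently, so at least $cqm3^r\ge c'k\log k$ points are shattered in total.

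The router has $m3^r\le k$ scores. Adding very high and very low scores with zero experts makes it a top-$k$ router with $2k$ scores. ∎

### A.4 Proof of Theorem 4.4

**Step 1 – VC Upper Bound.** Fix a router and $M$ points. If expert $i$ is active at $M_i$ of them, then $\sum_iM_i=kM$. Fix the architectures of the experts, in at most $2^{PL}$ ways.

Consider an input and a hidden unit of one expert. For each on/off assignment to the earlier units, its preactivation is a polynomial of degree at most $P$ in that expert's parameters. The activation patterns of expert $i$ on its $M_i$ points are thus determined by the signs of at most $M_iP2^P$ polynomials. By (F2) and the AM–GM inequality, there are at most
$$\prod_i\big(22P(1+2^PM_i)\big)^P\le\big(22P(1+2^PkM/L)\big)^{PL}$$
joint activation patterns.

For each pattern, the $M$ outputs are polynomials of degree at most $P$ in at most $PL$ variables. Applying (F2) again, a shattered set satisfies
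$$M\le CD+CLP\log(2+M/(LP)).$$
So $M\le CD$ by (F4), and (F5) gives the lower bound on the error.

**Step 2 – Reductions.** It remains to construct one router that approximates every $1$-Lipschitz $f:\mathbb R^n\to\mathbb R$ within $C\delta$ on the cube, where $\delta=D^{-1/n}$. The VC lower bound then follows from (F5) with $\omega(t)=t$.

General moduli follow too. If $f$ has modulus $\omega$, concavity shows that
$$x\mapsto\inf_{y\in[0,1]^n}\big(f(y)+\omega(\delta)\|x-y\|/\delta\big)$$
is $\omega(\delta)/\delta$-Lipschitz and within $\omega(\delta)$ of $f$ on the cube.

We use the standard *hat*, as in [2],
$$\phi(x)=\max\{0,\ 1-\max(0,x_1,\dots,x_n)+\min(0,x_1,\dots,x_n)\},$$
whose integer translates sum to one. For a mesh $\Delta$ and $\nu\in\Delta\mathbb Z^n$, put $\phi_\nu=\phi((\cdot-\nu)/\Delta)$ and $f_\nu=(f-f(\nu))\phi_\nu$. Then
$$f=\sum_\nu f(\nu)\phi_\nu+\sum_\nu f_\nu.\tag{4}$$
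Each $f_\nu$ vanishes outside $\nu+(-\Delta,\Delta)^n$. Every subsum of the $f_\nu$ is $C$-Lipschitz and bounded by $C\Delta$.

The *trapezoid* of an axis-parallel box $Z$ is $\max\{0,1-\operatorname{dist}_\infty(x,Z)\}$. Hats and trapezoids are ReLU MLPs of bounded size. By carrying the input and a running sum through the layers, an MLP with at most $C_0p$ parameters computes any linear combination of $p$ of them. Below, unused experts receive very low scores.

**Step 3 – The Case $P\ge\log k$.** Tile the domain by $\lfloor(L/k)^{1/n}\rfloor^n$ equal cubes. Give each cube $Q$ a block of $k$ consecutive experts with the common score $s_Q$ from the proof of Lemma 5.4. At every point, exactly the block of one cube containing it is active.

If $k<2^n$, apply (F1) on $Q$ with one expert and set the others to zero. The error is at most $C(LP^2)^{-1/n}$.

Otherwise, use (4) with $\Delta$ equal to the side of $Q$ divided by $\lfloor k^{1/n}\rfloor-1$. Then $\Delta\le CL^{-1/n}$, and at most $k$ nodes contribute on $Q$. By (F1), an MLP $g_\nu$ of bounded width and depth at most $cP$ approximates $f_\nu$ on $\nu+[-\Delta,\Delta]^n$ within $e=C\Delta P^{-2/n}$.

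Clamp the input of $g_\nu$ to this box, and apply $t\mapsto\operatorname{ReLU}(t-e)-\operatorname{ReLU}(-t-e)$ to its output. The result is within $2e$ of $f_\nu$ and vanishes outside the open box. Add $f(\nu)\phi_\nu$ to obtain the expert for $\nu$. It has at most $P$ parameters if $c$ is small and $P_0$ is large.

At most $2^n$ of the open boxes contain any point. The total error is therefore at most $C(LP^2)^{-1/n}\le C\delta$.

**Step 4 – The Case $P<\log k$: Base Experts.** Here $k>2^{P_0}$ is as large as we wish. Set
$$p=\lfloor P/C_0\rfloor,\qquad q=\lfloor(\log k)/(4n)\rfloor,\qquad m=2^q,\qquad\mu=qm/2.$$
Let $R$ be the largest multiple of $4\mu$ with $R^n\le c_0kpq$, for a small constant $c_0$. For large $P_0$,
$$R^n\asymp kP\log k,\qquad R\ge\mu m,\qquad 1\le p\le m\le\mu.$$

Tile the domain by $\lfloor(L/2k)^{1/n}\rfloor^n$ equal cubes. Rescale one of them to $Q=[0,R]^n$, and rescale $f$ so that it remains $1$-Lipschitz. An error of $O(1)$ in these units is $O(\delta)$ in the original units. Distances to $\partial Q$ are measured in the maximum norm.

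Apply (4) on $Q$ with $\Delta=m$. Let $f^{\rm in}$ be the sum of the $f_\nu$ with $\nu\in Q$ at distance at least $3\mu$ from $\partial Q$. Let $f^{\rm bd}$ be the sum over the other nodes of $Q$. Then $f^{\rm in}$ vanishes within $2\mu$ of $\partial Q$, and $f^{\rm bd}$ vanishes farther than $4\mu$ from $\partial Q$.

The function
$$\sum_{\nu\in m\mathbb Z^n\cap Q}f(\nu)\phi_\nu+\sum_{z\in\mathbb Z^n\cap Q}f^{\rm bd}(z)\,\phi(\cdot-z)$$
is within $C$ of $f-f^{\rm in}$ on $Q$. It has at most $(R/m+1)^n+C\mu R^{n-1}\le CR^n/q$ nonzero terms. For small $c_0$, these fit into the $B$ base experts of Lemma 5.4. It remains to approximate $f^{\rm in}$ with the gated experts.

**Step 5 – Encoding a Sheet.** Consider the cells $z+[0,1)^n$ with $z\in[R]^n$, and write
$$z_1=2\mu A_1+2a+e_1,\qquad z_2=2mA_2+2b+e_2,$$
where $a\in[\mu]$, $b\in[m]$ and $e_1,e_2\in\{0,1\}$. A *sheet* is the set of $\mu m$ cells with the same $(A_1,A_2,e_1,e_2,z_3,\dots,z_n)$.

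Fix a sheet and put $y(a,b)=f^{\rm in}(z)$. For a constant $\Lambda$,
$$|y(a,b)|\le\Lambda m,\qquad |y(a,b)-y(a,b')|\le\Lambda|b-b'|/2.$$
Process the dyadic intervals $I\subseteq[m]$ from longest to shortest. Choose digits $d_I(a)\in\{-1,0,1\}$ so that
$$\Big|y(a,\min I)-\Lambda\sum_{I'\supseteq I}|I'|\,d_{I'}(a)\Big|\le\Lambda|I|/2.\tag{5}$$
This is possible because the residual before the choice is at most $\frac32\Lambda|I|$.

Enumerate $X$ as $(s_a,t_a)_{a\in[\mu]}$ with $s_a$ nondecreasing. Each condition $\pi(j)<s_a$ then has the form $a\ge u$. Apply Lemma 5.2 to the positive and negative parts of $d_I$ and subtract. This gives
$$d_I(a)=\sum_{j<t_a}\big(1[a\ge u_{I,j}]-1[a\ge u'_{I,j}]\big),\tag{6}$$
where $(u'_{I,j})_{j\in[m]}$ is a rearrangement of $(u_{I,j})_{j\in[m]}$.

Let $\psi_{I,u}$ be the trapezoid of the smallest closed box containing the sheet's cells with $a\ge u$ and $b\in I$. Take $\psi_{I,u}=0$ if there are none. Cells of a sheet are separated by unit gaps, so $\psi_{I,u}$ equals $1$ on those cells and $0$ on the sheet's other cells. Define the *packets*
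$$G_j=\Lambda\sum_I|I|\,\big(\psi_{I,u_{I,j}}-\psi_{I,u'_{I,j}}\big),\qquad j\in[m].$$
Each packet has at most $4m$ trapezoids, and $\sum_{j\in[m]}G_j$ vanishes identically. By (5) and (6), the partial sum $\sum_{j<t_a}G_j$ is within $C$ of $f^{\rm in}$ on the cell $(a,b)$.

If the bounding box of the sheet meets $\partial Q$, then $f^{\rm in}=0$ on the sheet, and we take all its packets to be zero. Every trapezoid that we use therefore vanishes on $\partial Q$.

**Step 6 – Addressing the Sheets.** There are $S=R^n/(\mu m)$ sheets. Since $n\ge2$ and $R\ge\mu m$, we have $S\ge R$. Number them by
$$\iota=e_1+2e_2+4\cdot\big(\text{mixed-radix index of }(A_1,A_2,z_3,\dots,z_n)\big)\in[S].$$
As a function of $x$, this is a sum of one-variable step functions with total variation at most $S+3R$.

Split each packet among $w=\lceil4m/p\rceil\le5m/p$ gated experts. List these by sheet, and by packet within each sheet. On the cell $(a,b)$ of sheet $\iota$, set
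$$\theta_Q=w(m\iota+t_a),$$
and extend to the upper faces of $Q$ without further jumps. The number of gated experts, the values of $\theta_Q$ and its total variation are all at most
$$wm(S+4R)\le5wmS\le\frac{50R^n}{pq}\le50c_0k.$$
For small $c_0$, the function $\theta_Q$ is therefore an address function of cost $B$. It does not depend on $f$.

Apply Lemma 5.4, giving the zero function to all experts not yet specified. At distance at least $d$ from $\partial Q$, the packets of the earlier sheets cancel, and the current sheet contributes $\sum_{j<t_a}G_j$. Together with the base experts, this is within $C$ of $f$.

Closer to $\partial Q$, we have $f^{\rm in}=0$. The gated experts vanish on $\partial Q$, and their Lipschitz constants are bounded independently of $f$. For small enough $d$, again independent of $f$, they contribute at most $1$ there.

So one router gives uniform error $C\delta$ for every $1$-Lipschitz target. ∎

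## References

1. A. Kratsios, H. Sáez de Ocáriz Borde, T. Furuya, M. T. Law. Approximation rates and VC-dimension bounds for (P)ReLU MLP mixture of experts. arXiv:2402.03460.
2. D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT, 2018.
3. Z. Shen, H. Yang, S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. arXiv:2103.00502.
4. S. He, B. Yang, J. Hu, Z. Gao, Y. Yang. Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501.
5. M. Wang, W. E. On the expressive power of mixture-of-experts for structured complex tasks. arXiv:2505.24205.
6. M. Zoubeirou a Mayaki. Generalization and scaling laws for mixture-of-experts transformers. arXiv:2604.09175.
7. E. Boix-Adserà, P. Rigollet. The power of fine-grained experts. arXiv:2505.06839.
8. Y. Su, H. Tang, Z. Gong, Y. Liu. Sparsity is combinatorial depth. arXiv:2602.03204.
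9. P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18, 1995.
10. P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR 20, 2019.
11. D. Eisenstat. $k$-fold unions of low-dimensional concept classes. Inform. Process. Lett. 109, 2009.
12. M. Csikós, A. Kupavskii, N. Mustafa. Optimal bounds on the VC-dimension. arXiv:1807.07924.
13. I. Gunn, L. Kuncheva. Bounds for the VC dimension of 1NN prototype sets. arXiv:1902.02660.
14. M. Anthony. Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094.
15. P. Erdős, L. Lovász, A. Simmons, E. Straus. Dissection graphs of planar point sets. In *A Survey of Combinatorial Theory*, 1973.
16. G. Tóth. Point sets with many $k$-sets. Discrete Comput. Geom. 26, 2001.
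17. T. Dey. Improved bounds for planar $k$-sets and related problems. Discrete Comput. Geom. 19, 1998.
18. OpenAI. A power saving for planar halving lines. Preprint, github.com/openai/math, 2026.
19. H. Edelsbrunner, E. Welzl. On the number of line separations of a finite set in the plane. J. Combin. Theory A 38, 1985.
20. N. Alon, E. Győri. The number of small semispaces of a finite set of points in the plane. J. Combin. Theory A 41, 1986.
21. P. Agarwal, B. Aronov, T. Chan, M. Sharir. On levels in arrangements of lines, segments, planes, and triangles. Discrete Comput. Geom. 19, 1998.
22. D. Bilyk, N. Feldheim. The two-dimensional small ball inequality and binary nets. arXiv:1511.07326.
23. H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS 133, 1968. For the form allowing zero signs, see [9].
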